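# Limits of Design Rules for Binary Masks in Snapshot Compressive Imaging Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Jalali bounded the error of snapshot compressive imaging (SCI) with binary masks. Their bounds favor independent mask entries with a density of ones below $1/2$. We ask how much of this design rule can hold for the minimum mean squared error itself. We consider $B\ge2$ frames, arbitrary random sources with entries in an interval of length $\rho$, and Gaussian noise of standard deviation $\sigma$.

Call a density of i.i.d. masks *decisive* if, for each neighborhood of it, some source has an error there that is less than half its error at every density outside the neighborhood. We prove that the infimum of the decisive densities has order $\min\{1,(1+\sigma/\rho)/B\}$. Every density above a constant multiple of $(1+\sigma/\rho)/B$ is decisive, and so is every density in $[1/2,1]$. The decisive set equals $[1/B,1]$ when $\sigma=0$ and tends to $[1/2,1]$ as $\sigma/(B\rho)\to\infty$. The lower bound rests on a multiplicative comparison of errors at low signal-to-noise ratio, valid for every source and every number of pixels.

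Without noise, we also construct sources on which Markov masks, in explicit parameter ranges, have nearly zero error while i.i.d. masks of every density have error of order $\rho^2$.

## I. Introduction

A snapshot compressive imaging (SCI) camera multiplies each of $B$ frames by a mask and records their sum. A decoder then estimates all the frames from this one image, using the masks and a model of the source [3]. The masks are often binary, and the designer chooses their density of ones and their correlations.

Zhao and Jalali [1] analyzed this choice for compression-based recovery from noise-free measurements. Their error bound for i.i.d. ${\rm Bern}(p)$ masks is always minimized at some $p^*<1/2$, in agreement with the densities of learned masks [7]. Their bounds for Markov masks favor independence as well. The minimizer of an upper bound, however, need not minimize the error. This leaves two questions about how far their conclusions can be strengthened.

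**Question 1.** Which mask densities can be ruled out without knowing the source, and how does the answer depend on the noise?

**Question 2.** Can dependent masks be ruled out in the same way?

We answer them for the optimal decoder, with bounded sources, Gaussian noise and $B\ge2$. Our contributions are as follows.

1. We show that low densities can be ruled out. A density below $1/B$ is never better than $1/B$. A density below a small constant times $\min\{1,\sigma/(\rho B)\}$ never beats a specified larger density by more than a factor of two. Neither statement involves the rate of the source or the number of pixels.
2. We show that this threshold is sharp up to an absolute constant. At every noise level, each density in $[1/2,1]$, and each density above a large constant times $(1+\sigma/\rho)/B$, is decisive. In particular, the conclusion $p^*<1/2$ cannot be extended from the bound to the error.
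3. Without noise, we determine which sets of masks can be the successful ones for a source. It follows that both Markov models of [1], in explicit parameter ranges, can beat all i.i.d. masks by an arbitrarily large factor.

These results do not contradict the upper bounds of [1]. Our examples are designed sources, and we make no claim that they resemble natural videos.

### A. Related work

Compression-based analysis of SCI began with [2]. The follow-up [4] to [1] concludes from bounds and experiments that dependence degrades performance. It also reports optimal densities that decrease with $B$ and can exceed $1/2$ for $B=2$. The experiments in [5] show optimal densities that increase with the noise. They are explained there by two upper bounds, one minimized below $1/2$ and the other at $1$. Under saturation, the bound of [6] is again minimized below $1/2$. The theorems in these works compare upper bounds, whereas we compare the errors of two masks on the same source.

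For other imaging architectures, the optimal density has been studied with Gaussian priors [8], [9] and with Fisher information [10]. That density $1/2$ is favored when detector noise dominates is familiar from such calculations. Theorem 1 gives a one-sided counterpart in SCI for arbitrary bounded priors.

Its proof builds on the channel orders of Körner and Marton [11] and their tensorization [12]. An exact "less noisy" order implies an order of mean squared errors, through its $\chi^2$ characterization [13]. We have only an approximate order, and the main task is to keep its defects from accumulating over pixels. Low-SNR universality arguments such as [14] control mutual information up to additive terms. We need a multiplicative bound, which remains informative when the error is very small. We also use the I-MMSE identity [15] and a special case of the Hessian formula of [16].

Theorem 2 uses the known threshold behavior of the mean squared error of good codes [17], [18]. Theorem 3 uses the secret sharing scheme of [19], and it superposes integers with rationally independent weights, as in [20].

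### B. Notations

For $d\in\{0,1\}^B$, $|d|$ is its number of ones, and $\nu_p(d)=p^{|d|}(1-p)^{B-|d|}$. The all-one vector is $\mathbf 1$, and $\varphi$ is the standard normal density. Logarithms are natural. We write
$${\rm mmse}(X|S)={\rm E}\|X-{\rm E}[X|S]\|_2^2 .$$
The letters $c,C$, with or without subscripts, denote positive absolute constants, and $O(t)$ is a quantity of absolute value at most $Ct$.

### C. Outline

Section II describes the model. Section III recalls the bound of [1] and defines decisive densities. Section IV states the results, Section V proves them, and Section VI concludes. The Appendix lists the standard tools that we use.

## II. Problem statement

The data cube has $n$ pixels and $B\ge2$ frames. We group its entries by pixel and write $\mathbf X=(X_1,\dots,X_n)$ with $X_j\in[-\rho/2,\rho/2]^B$. A *source* is any probability law for $\mathbf X$. A mask is $\mathbf D=(d_1,\dots,d_n)$, where $d_j\in\{0,1\}^B$ is the *pattern* at pixel $j$. The camera records
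$$
y_j=\langle d_j,X_j\rangle+\sigma Z_j,\qquad j=1,\dots,n. \tag{1}
$$
The $Z_j$ are i.i.d. standard normal, and the source, mask and noise are independent. The decoder knows the mask and the law of the source. The smallest achievable error per entry is
$$
e=\frac1{nB}\,{\rm mmse}(\mathbf X\,|\,\mathbf D,\mathbf y).
$$
We write $e(p)$ for i.i.d. ${\rm Bern}(p)$ mask entries, $e(\mathbf D)$ for a fixed mask, and $e(P)$ for a mask law $P$. The zero estimate shows that $e\le\rho^2/4$.

## III. Compression-based recovery and decisive densities

Given a codebook $\mathcal C$, compressible signal pursuit (CSP) returns a minimizer of $\sum_j(y_j-\langle d_j,x_j\rangle)^2$ over $\mathbf x\in\mathcal C$. Suppose that $\sigma=0$ and that $\mathcal C$ comes from a compression code with at most $2^{Br}$ codewords and squared distortion $\delta$. Theorem 1 of [1] bounds the error per entry of CSP by
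$$
\Big(1+\frac{Bp}{1-p}\Big)\frac{\delta}{nB}+\frac{\rho^2\epsilon}{p(1-p)}, \tag{2}
$$
with probability at least $1-2^{Br+1}e^{-n\epsilon^2/(2B^2)}$. For $\delta>0$, the minimizer of (2) is below $1/2$.

To test such rules against the error itself, we use the following notion.

**Definition.** Fix $B,\rho,\sigma$. A density $p_0\in[0,1]$ is *decisive* if, for every $\epsilon>0$, there are an $n$ and a source such that
$$
e(p)>2e(p_0)\quad\text{for all }p\in[0,1]\text{ with }|p-p_0|\ge\epsilon .
$$
Let $\mathcal P$ be the set of decisive densities.

A design rule that excludes a neighborhood of a decisive density loses more than 3 dB on some source.

## IV. Characterization of optimal masks

### A. i.i.d. Bernoulli masks

We begin with the densities that can be ruled out.

**Theorem 1.** *There are absolute constants $\eta_0,C>0$ such that the following hold for every $n$ and every source.*

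*(i) For every $\sigma\ge0$, $e(p)$ is nonincreasing on $[0,1/B]$.*

*(ii) Let $\sigma>0$ and $0\le p'<p\le1/2$, and set*
$$
\eta=\frac{\rho^2(1+pB)^2}{\sigma^2}\cdot\frac{p(1-p)}{p(1-p)-p'(1-p')} .
$$
*If $\eta\le\eta_0$, then $e(p)\le(1+C\eta)\,e(p')$.*

The condition in (ii) says that a single measurement is noisy. The $n$ measurements together may still determine a structured source very accurately, and the comparison applies however small the error is.

For a finite signal class, the minimax theorem identifies the best worst-case expected error with the maximum of $e$ over sources on that class. Theorem 1 therefore holds for this criterion too.

Next we show that the optimal density can be placed anywhere above a threshold.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $\sigma\ge0$, $\epsilon>0$ and $p_0$ as specified, when $n$ is even and sufficiently large.*

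*(i) If $1/2\le p_0\le1$, there is a source with finite support $\mathcal C$ such that, at density $p_0$, CSP with codebook $\mathcal C$ returns $\mathbf X$ exactly with probability at least $1-\epsilon$, while*
$$
e(p)\ge\rho^2/25\quad\text{whenever }|p-p_0|\ge\epsilon .
$$

*(ii) If $C(1+\sigma/\rho)/B\le p_0\le1$, there is a source such that*
$$
e(p_0)\le\frac{5(\rho+\sigma)^2}{(p_0B)^2},\qquad e(p)\ge c\rho^2\quad\text{whenever }|p-p_0|\ge\epsilon .
$$

For example, there is a source that CSP recovers exactly, with high probability, at $p=0.9$, although every decoder has error at least $\rho^2/25$ at every $p\le0.89$.

The codes in these examples have a number of bits proportional to $n$. Appending pixels that are identically zero makes the rate per pixel arbitrarily small, and it multiplies all errors by the same factor.

The two theorems locate the decisive densities.

**Corollary 1.** *There are absolute constants $c,C>0$ such that*
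$$
\Big[\min\Big\{\frac12,\frac{C(1+\sigma/\rho)}B\Big\},\,1\Big]\subseteq\mathcal P\subseteq[p_-,1],
$$
*where*
$$
p_-=\max\Big\{\frac1B,\ \min\Big\{\frac14,\frac{c\sigma}{\rho B}\Big\},\ \frac12-\frac{CB\rho}\sigma\Big\}
$$
*and the last term is omitted if $\sigma=0$. In particular, $\inf\mathcal P$ has order $\min\{1,(1+\sigma/\rho)/B\}$.*

Thus $\mathcal P=[1/2,1]$ for $B=2$ at every noise level. For any $B$, the set $\mathcal P$ tends to $[1/2,1]$ as $\sigma/(B\rho)\to\infty$. This is exactly the range that the rule $p^*<1/2$ excludes.

### B. Dependent masks

We now let $\sigma=0$. Write $\mathbf D'\preceq\mathbf D$ if $d'_j\in\{0,d_j\}$ for every $j$, so that $\mathbf D'$ arises from $\mathbf D$ by darkening whole pixels. Then $e(\mathbf D)\le e(\mathbf D')$, because a decoder can discard measurements. Hence the masks that achieve a given error form an upward closed set for $\preceq$. The next result shows that there is no other constraint.

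**Theorem 3.** *Let $\sigma=0$, $n\ge1$ and $\epsilon>0$. Let $\mathcal G$ be an upward closed set of masks that does not contain the zero mask. There is a source with finite support $\mathcal C$ such that:*

*(i) if $\mathbf D\in\mathcal G$, CSP with codebook $\mathcal C$ has error per entry at most $\epsilon\rho^2$ for every signal in $\mathcal C$;*

*(ii) if $\mathbf D\notin\mathcal G$, then $e(\mathbf D)\ge(1-1/B-\epsilon)\rho^2/4$.*

Unlike Theorem 2, this construction uses very fine amplitude resolution.

We apply it to the two Markov models of [1]. Both use a stationary binary chain with transition probabilities $q_0$ from 0 to 1 and $q_1$ from 1 to 0. In the *in-frame* model, each frame has an independent chain running over the pixels. In the *out-of-frame* model, each pixel has an independent chain running over the frames. The entries are i.i.d. exactly when $q_0+q_1=1$.

**Corollary 2.** *Let $\sigma=0$ and $\epsilon>0$, and put $e_{\rm bad}=(1-1/B-\epsilon)\rho^2/4$. The following hold for all sufficiently large $n$.*

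*(i) For disjoint closed sets $\mathcal A\subseteq[1/B,1]$ and $\mathcal B\subseteq[0,1]$, some source has $e(p)\le\epsilon\rho^2$ on $\mathcal A$ and $e(p)\ge e_{\rm bad}$ on $\mathcal B$. Consequently $\mathcal P=[1/B,1]$.*

*(ii) Let $q_0,q_1\in(0,1)$ with $q_0+q_1\ne1$. Let $P_0$ be the in-frame model with $q_0/(q_0+q_1)\ge1/B$, or the out-of-frame model with $q_0\ge1/(B-1)$. Some source has $e(P_0)\le\epsilon\rho^2$ and $e(p)\ge e_{\rm bad}$ for every $p\in[0,1]$.*

## V. Proofs

### A. Proof of Theorem 1

For (i), let $p'<p\le1/B$. Since $t^k(1-t)^{B-k}$ increases on $[0,k/B]$, we have $\nu_{p'}(d)\le\nu_p(d)$ for all $d\ne0$. Given data at density $p$, keep each pair $(d_j,y_j)$ with $d_j\neq0$ independently with probability $\nu_{p'}(d_j)/\nu_p(d_j)$. Replace every other pair by the zero pattern and fresh noise. This simulates data at density $p'$, so $e(p)\le e(p')$.

For (ii), rescale so that $\sigma=1$, and put
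$$
a=\frac\rho2,\quad w=pB,\quad q=p(1-p),\quad \omega=1-\frac{p'(1-p')}{q},\quad \zeta=a^2(1+w)^2 .
$$
Then $\eta=4\zeta/\omega$, so $\zeta\le\eta/4$. For a pixel $X$ with law $Q$ on $[-a,a]^B$, let $v(Q)={\rm E}\|X-{\rm E}X\|_2^2$. Let $I_Q(T)$ be the mutual information across a channel $T$. We use the same letter for a channel and its output.

Let $W$ be the channel $x\mapsto(d,\langle d,x\rangle+Z)$ with $d\sim\nu_p$, and let $W'$ be the same channel at density $p'$.

We also need a channel $W^\circ$ that partly hides the mask. It takes the output of $W$, draws an independent decoy pattern from $\nu_p$, and reports the measurement together with the two patterns in random order. Equivalently, it draws independent $d^+,d^-\sim\nu_p$ and a hidden uniform sign $b$, and outputs $(d^+,d^-,\langle d^b,x\rangle+Z)$.

We first estimate these channels on one pixel, with errors proportional to $v(Q)$. We then pass to $n$ pixels.

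**Lemma 1.** *If a channel $T$ satisfies ${\rm KL}(T_x\|T_{x'})\le k$ for all inputs $x,x'$, then for every bounded vector-valued function $h$,*
$${\rm mmse}(h(X)|T)\ge e^{-k}\,{\rm E}\|h(X)-{\rm E}h(X)\|_2^2 .$$

*Proof.* Let $f_x$ be the output density given $x$, let $f={\rm E}f_X$, and let $X'$ be an independent copy of $X$. Then
$$
{\rm mmse}(h(X)|T)=\frac12\,{\rm E}\Big[\|h(X)-h(X')\|_2^2\int\frac{f_Xf_{X'}}f\Big].
$$
By Jensen's inequality, $\int f_xf_{x'}/f\ge\exp\big({\rm KL}(f_x\|f)-{\rm KL}(f_x\|f_{x'})\big)\ge e^{-k}$. ∎

**Lemma 2.** *Let $I^0_Q(p)=I(X;p\langle\mathbf 1,X\rangle+Z)$. For every $Q$,*
$$
I_Q(W)=I_Q^0(p)+\frac q2\,v(Q)\,(1+O(\zeta)), \tag{3}
$$
$$
I_Q(W)-I_Q(W^\circ)=\frac q4\,v(Q)\,(1+O(\zeta)). \tag{4}
$$

*Proof of (3).* Fix $d$, and set
$$\xi=d-p\mathbf 1,\qquad V=\langle\xi,X\rangle,\qquad M_t=p\langle\mathbf 1,X\rangle+tV .$$
Let $y=M_t+Z$ have density $f$, and let $F(t)=I(X;y)$ and $u(y)={\rm E}[V|y]$. The inputs are bounded and the noise is Gaussian, so we may differentiate under integrals and integrate by parts. With primes on $f$ and $u$ denoting derivatives in $y$,
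$$
\partial_tf=-(fu)',\qquad \partial_t^2f=\big(f\,{\rm E}[V^2|y]\big)'',
$$
$$
(\log f)''={\rm Var}(M_t|y)-1,\qquad u'={\rm Cov}(V,M_t|y).
$$
Since $F=-\int f\log f$ up to a constant, $F'(0)=-\int uf'$. This is linear in $\xi$, so its average over $d$ is zero. Integration by parts also gives
$$\int\frac{((fu)')^2}{f}={\rm E}\big[(u')^2-u^2(\log f)''\big].$$
Substituting into $F''=-\int\partial_t^2f\,\log f-\int(\partial_tf)^2/f$ yields
$$
F''(t)={\rm E}\Big[{\rm Var}(V|y)\big(1-{\rm Var}(M_t|y)\big)-{\rm Cov}(V,M_t|y)^2\Big].
$$
For $t\in[0,1]$ we have $|M_t|\le\kappa:=a\max\{|d|,w\}$. Cauchy–Schwarz and Lemma 1, with $k=2\kappa^2$, give
$$
(1-4\kappa^2)\,{\rm Var}\,V\le F''(t)\le{\rm Var}\,V. \tag{5}
$$

Now average over $d$. We have ${\rm E}_d{\rm Var}\,V=q\,v(Q)$. For a fixed vector $z$,
$$
{\rm E}\big[\langle\xi,\mathbf 1\rangle^2\langle\xi,z\rangle^2\big]
=q^2\big(B\|z\|_2^2+2\langle\mathbf 1,z\rangle^2\big)+({\rm E}\xi_1^4-3q^2)\|z\|_2^2
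\le(3w+1)\,q\|z\|_2^2 .
$$
Take $z=X-{\rm E}X$ and use $\kappa^2\le2a^2(w^2+\langle\xi,\mathbf 1\rangle^2)$. This gives ${\rm E}_d[\kappa^2{\rm Var}\,V]=O(\zeta q\,v(Q))$. Taylor's formula for $F(1)$ and (5) now prove (3).

*Proof of (4).* The left side of (4) is $I(X;b\,|\,y,d^+,d^-)$. Fix $d^+,d^-$, and put
$$
M=\tfrac12\langle d^++d^-,X\rangle,\quad V=\tfrac12\langle d^+-d^-,X\rangle,\quad N=|d^+|+|d^-|,\quad\kappa=aN .
$$
Then $y=M+bV+Z$ and $|M|,|V|\le\kappa/2$. Given $(X,y)$, the law of $b$ is proportional to $e^{b\theta}$, where $\theta=(y-M)V$.

For the upper bound, let $\bar M,\bar V$ be the means of $M,V$, and put $\bar\theta=(y-\bar M)\bar V$. The divergence between the laws with parameters $\theta$ and $\bar\theta$ is at most $(\theta-\bar\theta)^2/2$, because $(\log\cosh)''\le1$. Also,
$$\theta-\bar\theta=(Z+bV)(V-\bar V)-(M-\bar M)\bar V .$$
Since $\bar\theta$ depends only on $y$,
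$$
I(X;b|y)\le\tfrac12{\rm E}(\theta-\bar\theta)^2\le\tfrac12(1+\kappa^2)\,{\rm Var}\,V+\tfrac12\bar V^2\,{\rm Var}\,M. \tag{6}
$$

For the lower bound, we show that
$$
I(X;b|y)\ge\tfrac12(1-11\kappa^2)\,{\rm Var}\,V. \tag{7}
$$
We may assume $\kappa\le1$. Let $X'$ be an independent copy of $X$, with corresponding $M',V',\theta'$. Let $f_x$ and $f$ be the conditional and marginal densities of $y$. Since ${\rm E}[b|X,y]=\tanh\theta$, Pinsker's inequality gives
$$
I(X;b|y)\ge\frac12{\rm E}\,{\rm Var}(\tanh\theta\,|\,y)=\frac14\,{\rm E}\int\frac{f_Xf_{X'}}f(\tanh\theta-\tanh\theta')^2\,dy. \tag{8}
$$
Let $T$ be an independent copy of $M+bV$. Then $f_X(y)\ge\varphi(y)e^{yM-\kappa^2/4}$ and $f(y)\le\varphi(y){\rm E}e^{yT}$. Hence
$$
\frac{f_Xf_{X'}}f\ge\frac{\varphi(y)e^{-\kappa^2/2}}{g(y)},\qquad g(y)={\rm E}_T\,e^{y(T-M-M')},
$$
and $g(y)+g(-y)\le2\cosh(2\kappa y)\le2e^{2\kappa^2y^2}$.

The derivative of $\tanh$ at $t$ is at least $e^{-t^2}$, and $\theta^2,\theta'^2\le\kappa^2(y^2+1)/2$. With $\alpha=V-V'$ and $\beta=MV-M'V'$, it follows that
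$$(\tanh\theta-\tanh\theta')^2\ge e^{-\kappa^2(y^2+1)}(y\alpha-\beta)^2 .$$
Pair $y$ with $-y$. By Cauchy–Schwarz,
$$
\frac{(y\alpha-\beta)^2}{g(y)}+\frac{(y\alpha+\beta)^2}{g(-y)}\ge\frac{4y^2\alpha^2}{g(y)+g(-y)}\ge2y^2\alpha^2e^{-2\kappa^2y^2}.
$$
The integral in (8) is therefore at least
$$\alpha^2\int\varphi(y)\,y^2e^{-\kappa^2(3y^2+3/2)}dy\ge\alpha^2(1-11\kappa^2).$$
As ${\rm E}\alpha^2=2\,{\rm Var}\,V$, this proves (7).

It remains to average (6) and (7) over the patterns. Let $v_i$ be the variance of the $i$th entry of $X$, and condition on $s=d^++d^-$. The entries of $d^+-d^-$ are independent uniform signs where $s_i=1$, and zero elsewhere. Therefore
$$
{\rm E}[{\rm Var}\,V\,|\,s]=\frac14\sum_{i:s_i=1}v_i,\qquad {\rm E}[\bar V^2|s]\le\frac{a^2N}4,\qquad{\rm Var}\,M\le\frac N4\sum_is_iv_i .
$$
Moreover, ${\rm P}(s_i=1)=2q$, ${\rm E}s_i=2p\le4q$, and ${\rm E}[N^2|s_i]=O((1+w)^2)$. Thus ${\rm E}\,{\rm Var}\,V=q\,v(Q)/2$, while ${\rm E}[\kappa^2{\rm Var}\,V]$ and ${\rm E}[\bar V^2{\rm Var}\,M]$ are $O(\zeta q\,v(Q))$. This proves (4). ∎

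**Three comparisons on one pixel.** Let $A$ use $W^\circ$ with probability $\omega$ and $W$ otherwise, and let it report its choice. Then $A$ is a degraded version of $W$. Let $G$ be the channel $x\mapsto\sqrt\tau\,x+\mathbf Z$, where $\mathbf Z$ is standard normal in $\mathbb R^B$ and
$$
\tau=\frac{\omega q}2(1+C_0\zeta)e^{4\zeta}.
$$
Here $C_0$ is the constant implicit in (4). For small $\eta_0$ we have $\tau\le q$.

For each of $W,W',A,G$, the divergence between the outputs of two inputs is at most $2\zeta$. Indeed, it is at most $2a^2{\rm E}|d|^2$ for $W$ and $W'$, data processing covers $A$, and it is at most $2\tau Ba^2$ for $G$.

First, (4) gives
$$
I_Q(W)-I_Q(A)\ge\frac\tau2(1-C\eta)\,v(Q). \tag{9}
$$
Second, (A1) in the Appendix, Lemma 1 and (4) give
$$I(X;G|A)\ge\frac\tau2\,{\rm mmse}(X|A,G)\ge\frac\tau2e^{-4\zeta}v(Q)\ge I_Q(W)-I_Q(A).$$
Hence
$$
I_Q(W)\le I_Q(A,G). \tag{10}
$$
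Third, apply (3) at both densities and use (4). Since $p'(1-p')=(1-\omega)q$ and $\zeta=\omega\eta/4$,
$$
I_Q(A)-I_Q(W')=I_Q^0(p)-I_Q^0(p')+\frac{\omega q}4\,v(Q)\,(1+O(\eta)). \tag{11}
$$
Let $U$ be conditionally independent of the channel outputs given $X$, and let $Q_U$ be the law of $X$ given $U$. Then $I(U;T)=I_Q(T)-{\rm E}I_{Q_U}(T)$ for each channel $T$.

Apply (11) to $Q$ and to $Q_U$, and subtract. The $I^0$ terms contribute
$$I(U;p\langle\mathbf 1,X\rangle+Z)-I(U;p'\langle\mathbf 1,X\rangle+Z),$$
which is nonnegative by data processing. The other terms contribute at least
$$\frac{\omega q}4\big[(1-C\eta)\,v(Q)-(1+C\eta)\,{\rm E}v(Q_U)\big].$$
Since $v(Q)\ge{\rm E}v(Q_U)={\rm mmse}(X|U)$, we obtain, for small $\eta_0$,
$$
I(U;W')-I(U;A)\le C\eta\tau\,{\rm mmse}(X|U). \tag{12}
$$
The defect in (12) involves only the variance that remains after $U$ is known. This is what allows it to be summed over pixels.

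**Passage to $n$ pixels.** Apply each channel independently at every pixel, and use bold letters for the full outputs. Replace $A_j$ by $W_j$ one pixel at a time. With $S_j=(W_1,\dots,W_{j-1},A_{j+1},\dots,A_n)$,
$$
I(\mathbf X;\mathbf W)-I(\mathbf X;\mathbf A)=\sum_j\big[I(X_j;W_j|S_j)-I(X_j;A_j|S_j)\big].
$$
Apply (9) to the law of $X_j$ given $S_j$. Since $S_j$ is a degraded version of $\mathbf W$, the sum is at least $\frac\tau2(1-C\eta)\,{\rm mmse}(\mathbf X|\mathbf W)$.

The same replacement argument with (10) gives $I(\mathbf X;\mathbf W)\le I(\mathbf X;\mathbf A,\mathbf G)$. Therefore
$$
\frac\tau2(1-C\eta)\,{\rm mmse}(\mathbf X|\mathbf W)\le I(\mathbf X;\mathbf G|\mathbf A). \tag{13}
$$

For $t\in[0,1]$, let $\mathbf T$ use $A$ with probability $t$ and $W'$ otherwise, independently at each pixel, and let it report its choices. Let $\mathbf T_{-j}$ omit pixel $j$. The function
$$\Psi(t)=I(\mathbf X;\mathbf G|\mathbf T)=I(\mathbf X;\mathbf G)-I(\mathbf G;\mathbf T)$$
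is a polynomial in $t$, and
$$
\begin{aligned}
\Psi'(t)&=\sum_j\big[I(\mathbf G;W_j'|\mathbf T_{-j})-I(\mathbf G;A_j|\mathbf T_{-j})\big]\\
&\le C\eta\tau\sum_j{\rm mmse}(X_j|\mathbf G,\mathbf T_{-j})\\
&\le C\eta\tau e^{2\zeta}\,{\rm mmse}(\mathbf X|\mathbf G,\mathbf T)\\
&\le2C\eta e^{2\zeta}\,\Psi(t).
\end{aligned}
$$
The first inequality is (12), conditioned on $\mathbf T_{-j}$, with $U=\mathbf G$. The second is Lemma 1, and the third is (A1). Integrating and using (A1) again,
$$
I(\mathbf X;\mathbf G|\mathbf A)=\Psi(1)\le e^{O(\eta)}\Psi(0)\le e^{O(\eta)}\,\frac\tau2\,{\rm mmse}(\mathbf X|\mathbf W').
$$
Together with (13), this proves (ii). ∎

### B. Proof of Theorem 2

Half of the pixels will carry a code that cannot be decoded when the density is too low. The other half will carry a code that cannot be decoded when it is too high.

A *pixel model* is a vector $X=U+m\mathbf 1\in[-\rho/2,\rho/2]^B$, where $U$ is uniform on a finite set $\mathcal U\subset\mathbb R^B$ and $m$ is an independent scalar background, possibly zero. For one measurement at density $p$, put
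$$
\Gamma(p)=I(U;d,y),\qquad \bar e(p)=\tfrac1B\,{\rm mmse}(X|d,y).
$$
A list of words in $\mathcal U^n$ defines a source: choose a word uniformly from the list, and add i.i.d. backgrounds.

**Lemma 3.** *Fix a pixel model, $0<R<\Gamma(p_0)$ and $\gamma>0$. For large $n$ there is a list of $\lceil e^{nR}\rceil$ words with the following properties. At density $p_0$, maximum likelihood finds the word with probability at least $1-\gamma$. For every $p$ with $\Gamma(p)\le R-\gamma$, we have $e(p)\ge\bar e(p)-\gamma\rho^2$.*

*Proof.* Draw the words independently and uniformly. By (A3) and Markov's inequality, the first property holds with probability tending to one.

Fix $j$ and a density with $\Gamma(p)\le R-\gamma$. Apply (A4) to the channel from the word to $(\mathbf D,\mathbf y,X_j)$. Its information density is a sum of independent terms, one per pixel, and each is at most $\log|\mathcal U|$. Each term $\imath$ other than the $j$th has mean $\Gamma(p)$ and satisfies ${\rm E}e^{-\imath}\le1$, so ${\rm E}e^{|\imath|}\le|\mathcal U|+1$.

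By Bernstein's inequality, the sum exceeds $n(R-\gamma/2)$ with exponentially small probability, uniformly in $p$ and $j$. Hence, for large $n$, the law of $(\mathbf D,\mathbf y,X_j)$ is within expected total variation $e^{-\beta n}$ of its law under i.i.d. pixels, where $\beta>0$ does not depend on $p$ or $j$. The loss per entry is at most $\rho^2$, so
$$
{\rm E}\,(\bar e(p)-e(p))_+\le\rho^2e^{-\beta n}.
$$
Mask laws at densities $p,p'$ are within total variation $nB|p-p'|$. Thus $e$ and $\bar e$ are $nB\rho^2$-Lipschitz. Markov's inequality and a union bound over an $n^{-2}$-net of $\{p:\Gamma(p)\le R-\gamma\}$ give the second property with probability tending to one. ∎

We use three pixel models. Let $S_k$ be a sum of $k$ independent uniform signs, and let $I_k=I(S_k;\frac\rho2S_k+\sigma Z)$. Adding an independent variable does not decrease entropy, so $0=I_0<I_1\le I_2\le\cdots$. Hence, for every $\ell\ge1$, the function $g_\ell(t)={\rm E}I_{{\rm Bin}(\ell,t)}$ is strictly increasing on $[0,1]$.

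For $k\ge1$, each sign has conditional mean $S_k/k$ given $S_k$. So even exact knowledge of $S_k$ reduces the total variance of the signs by only one.

**Model 1.** Take $U$ uniform on $\{\pm\rho/2\}^B$ and $m=0$. Then $\Gamma(p)=g_B(p)$ is strictly increasing, and
$$\bar e(p)\ge(1-1/B)\rho^2/4\ge\rho^2/8 .$$

**Model 2.** Let $\ell=\lfloor B/2\rfloor$ and $m=0$. Take $U=\frac\rho2(u_1,-u_1,\dots,u_\ell,-u_\ell)$ with independent uniform signs, and append a zero if $B$ is odd. The measurement involves $K\sim{\rm Bin}(\ell,2p(1-p))$ of the signs. Thus $\Gamma(p)=g_\ell(2p(1-p))$ is strictly decreasing on $[1/2,1]$. Since ${\rm P}(K\ge1)\le\ell/2$,
$$
\bar e(p)\ge\frac2B\big(\ell-{\rm P}(K\ge1)\big)\frac{\rho^2}4\ge\frac{\rho^2}{12}.
$$

**Model 3.** This model is given by the next lemma. Its static background increasingly hides the code as more frames are opened.

**Lemma 4.** *There is a pixel model with $\bar e(p)\ge c\rho^2$ for all $p$, and with $\Gamma$ strictly decreasing on $[C(1+\sigma/\rho)/B,\,1]$.*

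*Proof.* Rescale so that $\rho=4$. Let $m$ have density $f_0(x)\propto(1-x^2)^4$ on $[-1,1]$. Let $U=\lambda us$, where $u$ is a uniform sign, $s_i=(-1)^i$, and $\lambda\le1/8$ is a small absolute constant. Define
$$
F(\theta,t)=I(u;\,u\theta+m+\sqrt t\,Z).
$$
We claim that for $|\theta|\le\lambda$ and $0<t\le1$,
$$
c_1\le\partial_\theta^2F\le C_1,\qquad|\partial_tF|\le C_1\theta^2. \tag{14}
$$

Let $\varphi_t$ be the $\mathcal N(0,t)$ density. Put $f=f_0*\varphi_t$, $f_\pm(y)=f(y\mp\theta)$ and $g=(f_++f_-)/2$. Then $F=h(g)-h(f)$, where $h$ is differential entropy. The density $f$ is even, and
$$
f'(y)=\int_0^1f_0'(x)\big[\varphi_t(y-x)-\varphi_t(y+x)\big]dx<0\qquad(y>0).
$$
Since $\partial_\theta^2g=g''$,
$$
\partial_\theta^2F=\int\frac{(g')^2-(\partial_\theta g)^2}g=\int\frac{f_+'f_-'}g .
$$
The first expression is at most the Fisher information $J(g)\le J(f_0)<\infty$. This bound holds for every $t>0$.

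In the second expression, the integrand is nonnegative for $|y|\ge|\theta|$. The functions $f,f'$ extend continuously to $t=0$, where $f_0>0$ on $(-1,1)$ and $f_0'<0$ on $(0,1)$. By compactness, uniformly in $t\le1$ and $|\theta|\le1/8$, the integrand is at least $c$ on $[1/4,1/2]$ and at least $-C$ on $|y|<|\theta|$. This gives the lower bound in (14) for small $\lambda$.

For the last bound in (14), put $\psi=f'/f$ and $\psi_\pm=f'_\pm/f_\pm$. By (A2),
$$
-2\,\partial_tF=J(f)-J(g)=\int\frac{f_+f_-}{2(f_++f_-)}(\psi_+-\psi_-)^2 .
$$
By unimodality, $\min\{f_+(y),f_-(y)\}\le f(y+r)$ for $|r|\le|\theta|$. Also,
$$(\psi_+(y)-\psi_-(y))^2\le2|\theta|\int_{-|\theta|}^{|\theta|}\psi'(y+r)^2\,dr .$$
Using $\psi'=f''/f-\psi^2$, we get
$$
|\partial_tF|\le\theta^2\int f\,(\psi')^2\le2\theta^2\int\Big(\frac{(f'')^2}f+\frac{(f')^4}{f^3}\Big).
$$
The ratios $f'/f$ and $f''/f$ are conditional means of $(f_0'/f_0)(m)$ and $(f_0''/f_0)(m)$. By Jensen's inequality, the last integral is at most its value for $f_0$, which is finite. This proves (14).

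As $t\downarrow0$, $f\to f_0$ in $L^1$, so $F(\theta,t)\to F(\theta,0)$. Hence $F(\theta,t)-c_1\theta^2/2$ is convex on $[-\lambda,\lambda]$ for all $t\in[0,1]$. Since $F$ is even in $\theta$ and vanishes at $\theta=0$, we also have $F\le J(f_0)\theta^2/2$ for all $t\ge0$.

Let $\theta_k$ be $\lambda$ times the mean of the first $k$ entries of a uniformly random permutation of $s$. Dividing the measurement by $|d|$ shows that $\Gamma(p)={\rm E}\,\alpha_{{\rm Bin}(B,p)}$, where
$$\alpha_0=0,\qquad\alpha_k={\rm E}F(\theta_k,\sigma^2/k^2)\quad(k\ge1).$$
By exchangeability, ${\rm E}[\theta_k|\theta_{k+1}]=\theta_{k+1}$, and
$$
{\rm E}\theta_k^2=\lambda^2\Big(r+\frac{1-r}k\Big),\qquad r=\frac{\langle\mathbf 1,s\rangle^2-B}{B(B-1)}\le0 .
$$
For $\max\{1,\sigma\}\le k<B$, Jensen's inequality and (14) therefore give
$$
\alpha_k-\alpha_{k+1}\ge\frac{c_1\lambda^2}{2k(k+1)}-\frac{C_1\lambda^2}{k+1}\cdot\frac{2\sigma^2}{k^3}.
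$$
The right side is at least $c_2/k^2$ once $k\ge k_0:=C_2(1+\sigma)$. For smaller $k$ we use $\alpha_{k+1}-\alpha_k\le\log2<1$.

Let $K\sim{\rm Bin}(B-1,p)$, with mean $\mu\ge pB/2$. If $\mu\ge2k_0$, then ${\rm P}(K<k_0)\le e^{-\mu/8}$ by the Chernoff bound. Also ${\rm P}(K>2\mu)\le1/2$. Thus
$$
\frac{\Gamma'(p)}B={\rm E}[\alpha_{K+1}-\alpha_K]\le e^{-\mu/8}-\frac{c_2}{4\mu^2}\Big(\frac12-e^{-\mu/8}\Big).
$$
This is negative when $\mu$ also exceeds an absolute constant, which proves the monotonicity.

Finally, Pinsker's inequality gives, for small $\lambda$,
$${\rm mmse}(u|d,y)\ge1-2\Gamma(p)\ge1-J(f_0)\lambda^2\ge\tfrac12 .$$
The projection of $X$ orthogonal to $\mathbf 1$ is $u$ times a fixed vector of squared norm at least $\lambda^2B/2$. Hence $\bar e(p)\ge\lambda^2/4$. ∎

We now assemble the source from two independent halves, applying Lemma 3 to each.

- On the first half, use Model 1 with a rate strictly between $\Gamma(p_0-\epsilon)$ and $\Gamma(p_0)$.
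- On the second half, use Model 2 for (i) and Model 3 for (ii), with a rate strictly between $\Gamma(p_0+\epsilon)$ and $\Gamma(p_0)$.

If $p_0-\epsilon<0$ or $p_0+\epsilon>1$, set the corresponding half to zero. Take $\gamma$ sufficiently small.

The total error is the average of the errors on the two halves. If $|p-p_0|\ge\epsilon$, one half has error at least $\bar e(p)-\gamma\rho^2$. This gives both lower bounds.

At $p_0$, both words are decoded with probability at least $1-2\gamma$. In case (i) there is no background and CSP is the maximum likelihood decoder, so (i) follows.

In case (ii) we must also estimate the background. At a pixel with $K=|d|\ge1$, subtract the contribution of the decoded word and divide by $K$. If $K=0$, use the estimate zero. Clip the resulting signal to the cube. With the true word in place of the decoded one, the expected squared error given $K$ is at most $4(\rho+\sigma)^2/(K+1)^2$. Moreover,
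$$
{\rm E}\frac1{(K+1)^2}\le{\rm E}\frac2{(K+1)(K+2)}\le\frac2{(p_0B)^2}.
$$
Only half of the pixels have a background. Hence $e(p_0)\le4(\rho+\sigma)^2/(p_0B)^2+2\gamma\rho^2$, which proves (ii). ∎

### C. Proof of Corollary 1

Theorem 2(i), with $\epsilon<1/50$, shows that $[1/2,1]\subseteq\mathcal P$. In Theorem 2(ii) we have $e(p_0)\le5\rho^2/C^2$, which is less than $c\rho^2/2$ after enlarging $C$. This proves the first inclusion.

A density $p'$ is not decisive if some fixed $p\ne p'$ satisfies $e(p)\le2e(p')$ for all sources. We find such a $p$ in three cases.

- If $p'<1/B$, take $p=1/B$ and use Theorem 1(i).
- If $1/B\le p'<\min\{1/4,c\sigma/(\rho B)\}$, take $p=2p'$. Then $1+pB\le3p'B$ and $p'(1-p')\le\frac34p(1-p)$, so $\eta\le36c^2$.
- If $p'<1/2-CB\rho/\sigma$, take $p=1/2$. Then $\eta\le(B\rho/\sigma)^2/(1-2p')^2\le1/(4C^2)$.

For small $c$ and large $C$, Theorem 1(ii) gives $e(p)\le2e(p')$ in the last two cases. ∎

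### D. Proof of Theorem 3

The source will be a random sign array plus a small perturbation. The perturbation reveals the array under masks in $\mathcal G$ and reveals almost nothing about it under other masks.

Let $\mathbf S$ be uniform on the multiplicative group $\{\pm1\}^{nB}$. For each $\mathbf D\in\mathcal G$, independently given $\mathbf S$, choose a uniformly random factorization
$$\mathbf S=\prod_{j:\,d_j\ne0}\mathbf S_{\mathbf D,j}.$$
For a pixel $j$ and a pattern $g\ne0$, encode the list $(\mathbf S_{\mathbf D,j}:\mathbf D\in\mathcal G,\ d_j=g)$ injectively as an integer $t_{j,g}\in\{0,\dots,T\}$, where $T$ is fixed.

For a mask $\mathbf D'$, the integers $(t_{j,d_j'}:d_j'\ne0)$ contain all the factors belonging to $\mathbf D$ exactly when $\mathbf D\preceq\mathbf D'$. If $\mathbf D'\in\mathcal G$, they therefore determine $\mathbf S$. Otherwise, by upward closure, they miss a factor of every factorization, and so they are jointly independent of $\mathbf S$.

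We next arrange that only the pattern $g$ can read $t_{j,g}$. No two distinct nonzero binary vectors are parallel, and a rational vector space is not a finite union of proper subspaces. So there is $v_g\in\mathbb Z^B$ with
$$\langle g,v_g\rangle=0,\qquad\langle d,v_g\rangle\ne0\quad\text{for all patterns }d\notin\{0,g\}.$$
Let $K$ be a positive common multiple of all these nonzero inner products. Put
$$
V_{j,g}=Kt_{j,g}\,g+N_{j,g}\,v_g,
$$
where the $N_{j,g}$ are uniform on $\{1,\dots,L\}$ and independent of each other and of everything else.

Then $\langle g,V_{j,g}\rangle=K|g|t_{j,g}$. For $d\notin\{0,g\}$, the ratio $\langle d,V_{j,g}\rangle/\langle d,v_g\rangle$ equals $N_{j,g}$ plus an integer of absolute value at most $KTB$. Conditionally on all the factorizations, its law is within total variation $KTB/L$ of the law of $N_{j,g}$.

For a small $\gamma>0$, define
$$
X_j=\beta_0S_j+\sum_{g\ne0}\beta_gV_{j,g},
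$$
where $S_j$ is the $j$th pixel of $\mathbf S$. Choose the weights positive and linearly independent over $\mathbb Q$, with $\rho/2-\gamma\rho<\beta_0<\rho/2$. Take the other weights so small that the sum over $g$ always has sup norm at most $\rho/2-\beta_0$. This is a source with finite support.

By rational independence, observing $y_j$ is equivalent to observing the integers $\langle d_j,S_j\rangle$ and $\langle d_j,V_{j,g}\rangle$ for $g\ne0$.

If $\mathbf D\in\mathcal G$, two support points with equal measurements have the same $\mathbf S$. They differ by at most $2\gamma\rho$ in each entry, which gives (i).

If $\mathbf D\notin\mathcal G$, the joint law of $\mathbf S$ and the integers $\langle d_j,V_{j,g}\rangle$ is within total variation $n2^BKTB/L$ of a law under which these integers are independent of $\mathbf S$. Under that law only the sums $\langle d_j,S_j\rangle$ are informative, and the error per entry in $\mathbf S$ is at least $1-1/B$, as in Model 1. For large $L$, the triangle inequality in $L^2$ gives
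$$
\sqrt{e(\mathbf D)}\ge\beta_0\sqrt{1-1/B-\gamma}-\gamma\rho .
$$
For small $\gamma$ this gives (ii). ∎

### E. Proof of Corollary 2

Let $\hat\mu(\mathbf D)$ list the empirical frequencies of the nonzero patterns, and of the pairs of nonzero patterns at consecutive pixels. Each coordinate is nondecreasing for $\preceq$. Let $\mu_P$ be the mean of $\hat\mu$ under a mask law $P$. By Chebyshev's inequality, $\hat\mu\to\mu_P$ in probability, uniformly over i.i.d. laws. The law of large numbers gives the same convergence for each fixed Markov law in (ii).

Call the laws required to have small error *good*, and those required to have large error *bad*. We may include density zero among the bad laws. We claim that $\mu_P\ge\mu_{P_0}$ never holds coordinatewise for a bad $P$ and a good $P_0$.

Suppose this is true. By compactness there is $\gamma>0$ such that $\mu_{P_0}-\mu_P$ always has a coordinate of at least $2\gamma$. The set
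$$
\mathcal G=\{\mathbf D:\ \hat\mu(\mathbf D)\ge\mu_{P_0}-\gamma\mathbf 1\text{ for some good }P_0\}
$$
is upward closed and excludes the zero mask. Its probability tends to one under the good laws and to zero under the bad laws, uniformly. Theorem 3, with $\epsilon/2$, then gives the required sources. It remains to prove the claim.

*i.i.d. masks.* Suppose $p_0\ge1/B$ and $\nu_p(d)\ge\nu_{p_0}(d)$ for all $d\ne0$. The pattern $\mathbf 1$ gives $p\ge p_0$. A pattern of weight one then forces $p=p_0$, since $t(1-t)^{B-1}$ is strictly decreasing on $[1/B,1]$. This proves the claim for (i). Taking $\mathcal A=\{p_0\}$ and using Theorem 1(i) gives $\mathcal P=[1/B,1]$.

*In-frame masks.* Each pattern has law $\nu_{p_0}$, where $p_0=q_0/(q_0+q_1)$. So only $p=p_0$ could violate the claim. Let $g$ have weight one. Under $P_0$, the pairs $(\mathbf 1,\mathbf 1)$ and $(g,\mathbf 1-g)$ have probabilities $(p_0(1-q_1))^B$ and $(p_0q_1)^B$. Under the i.i.d. law they have probabilities $p_0^{2B}$ and $(p_0(1-p_0))^B$. A violation would force $q_1=1-p_0$, and hence $q_0+q_1=1$.

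*Out-of-frame masks.* Let $P_0$ also denote the law of one pattern. Suppose $\nu_p(d)\ge P_0(d)$ for all $d\ne0$. Then $0<p<1$, because $P_0$ has full support.

Build a law $Q$ by running the chain with one change. At each step, take the mass $(1-p_0)q_0$ that moves from 0 to 1 first from the trajectory that has been zero so far. The laws of adjacent pairs are unchanged, and
$$Q(0)=(1-p_0)\big(1-(B-1)q_0\big)_+=0 .$$
Since $\log(\nu_p/P_0)$ is a sum of functions of adjacent pairs,
$$
0\le{\rm E}_Q\log\frac{\nu_p}{P_0}={\rm E}_{P_0}\log\frac{\nu_p}{P_0}=-{\rm KL}(P_0\|\nu_p).
$$
Thus $P_0=\nu_p$, which contradicts $q_0+q_1\ne1$. ∎

## VI. Conclusion

For bounded sources, Gaussian noise and optimal decoding, the density rule that holds for every source is a lower limit of order $\min\{1,(1+\sigma/\rho)/B\}$. Densities sufficiently far below it can be discarded at a cost of at most a factor of two. Every density sufficiently far above it, and every density in $[1/2,1]$, is needed by some source. Without noise, the Markov masks of Corollary 2 are needed as well. A preference for $p<1/2$, or for independent entries, therefore requires further assumptions if it is to apply to the error on an individual source. The exact decisive set for $B\ge3$ and $\sigma>0$ remains undetermined.

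## Appendix: Information-theoretic tools

**(A1) I-MMSE [15].** Let $X$ be bounded, let $\mathbf Z$ be standard normal and independent of $(X,S)$, and put $G_t=\sqrt t\,X+\mathbf Z$. Then $I(X;G_\tau|S)=\frac12\int_0^\tau{\rm mmse}(X|S,G_t)\,dt$. The integrand is nonincreasing, so
$$
\frac\tau2\,{\rm mmse}(X|S,G_\tau)\le I(X;G_\tau|S)\le\frac\tau2\,{\rm mmse}(X|S).
$$

**(A2) De Bruijn's identity [22].** Let $J(f)=\int(f')^2/f$. If $f_t$ is the density of a bounded variable plus independent $\mathcal N(0,t)$ noise, then $\partial_th(f_t)=J(f_t)/2$ for $t>0$. The functional $J$ is convex and translation invariant, so convolution does not increase it.

For the last two facts, consider an input $U$ with finite alphabet and a channel output $O$. The information density is $\imath(U;O)=\log\big({\rm P}(U|O)/{\rm P}(U)\big)$.

**(A3) Random coding [23].** Draw $\lceil e^{nR}\rceil$ words with i.i.d. letters distributed as $U$, and send a uniformly chosen one through $n$ independent uses of the channel. If $R<I(U;O)$, the probability that another entry of the list has at least the likelihood of the transmitted one tends to zero.

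**(A4) Soft covering [21, Sec. VII].** Draw $L$ independent copies of $U$, and let $\hat P$ be the output law when the input is chosen uniformly among them. For every real $t$,
$$
{\rm E}\|\hat P-P_O\|_{\rm TV}\le{\rm P}\big(\imath(U;O)>t\big)+\tfrac12\sqrt{e^t/L}.
$$
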